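# Orthogonal regularizers in wide two-layer ReLU networks: how many samples to detect a rare class?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Orthogonal regularizers are meant to reduce overfitting. We ask how many samples they require, for global minimizers of the regularized logistic loss of a wide two-layer ReLU network, with the best regularization weight. The task is to detect a class of small constant frequency from a $k$-dimensional unit signal, next to $r$-dimensional Gaussian noise of variance $\nu\ge1$. We assume that $k\le\nu r^2$ and that $\nu$ is at most polynomial in $r$.**

**The sample complexity is of order $\nu rk$ for weight decay, $\nu r^2\min(1,\sqrt{k/r})$ for the Frobenius orthogonal regularizer, and $\nu r^2$ for the spectral one, whenever these quantities exceed a constant multiple of $r$. Orthogonal regularization can thus save or cost a factor of nearly the input dimension $d$. For entrywise regularizers, transposing a rectangular matrix to make orthonormality attainable can cost a factor $d$. Without transposition, the $l^1$ regularizer needs only $O(\min(\nu rk,\nu r^2,d^2\log d))$ samples.**

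## I. Introduction

Penalties that keep weight matrices close to orthogonal have been proposed to decorrelate neurons and to improve test accuracy [1]–[3]. They are supported by a generalization bound that is smallest for orthogonal weights [4]. Such a bound does not tell whether the regularized network needs fewer samples than one trained with weight decay.

Weight matrices are usually rectangular, so only one of their two Gram matrices can equal the identity. Massart [5] showed that the choice between the two is immaterial for the Frobenius norm, but changes the minimizers for other norms. In particular, the entrywise $l^1$ regularizer, applied to the larger Gram matrix, removes a neuron when the two dimensions differ by one. That paper leaves open the other shapes and the consequences for generalization. We address both questions.

### A. Mathematical formulation

Let $u_1,\dots,u_d$ be an orthonormal basis of $\mathbb R^d$, unknown to the learner, which we call the *orientation*. Write $d=k+r$. The first $k$ vectors span the signal space $S$ and the others span the noise space $E$. The projections on these spaces are $P_S$ and $P_E$. A label $y$ equals $1$ with probability $\rho$ and $-1$ otherwise, and

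$$x=\mathbf 1_{\{y=1\}}\,s+\sqrt\nu\,g .$$

Here $g$ is a standard Gaussian vector of $E$, and $s$ is uniform among the vectors $k^{-1/2}\sum_{j\le k}\pm u_j$ having at least half of their signs positive. The variables $y,s,g$ are independent. With $\sigma(t)=\max(t,0)$, we have

$$\mathbb E\,ss^\top\preceq\frac2kP_S,\qquad \frac1{\sqrt k}\sum_{j\le k}\sigma(u_j^\top s)\ge\frac12. \tag{1}$$

Thus $k$ neurons separate the classes, and for $k=1$ a hyperplane does.

We consider networks $f(x)=a^\top\sigma(Wx+b)+b_0$, with $W\in\mathbb R^{m\times d}$ and $m>d$. Given $N$ independent samples, we minimize

$$\hat L(f)+\lambda\big(\mathcal R(W)+\mathcal R(a^\top)\big),\qquad \hat L(f)=\frac1N\sum_{i=1}^N\log\big(1+e^{-y_if(x_i)}\big). \tag{2}$$

A minimizer exists when both classes occur: the penalty bounds $W$ and $a$, the hidden biases can be truncated without changing $f$ on the sample, and the loss then bounds $b_0$. The test error is $\mathrm{err}(f)=\mathbb P(yf(x)\le0)$. Ignoring the rare class gives error $\rho$.

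Table I lists weight decay and the regularizers of [2], [3] compared in [5]. The matrix norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\|\cdot\|_2$ is spectral, and $\|\cdot\|_*$ is nuclear. A regularizer is *untransposed* if it uses the Gram matrix $G=WW^\top$ of the neurons, as in the experiments of [5]. It is *transposed* if it uses the smaller matrix $G=W^\top W$. In both cases the Gram matrix of the output layer is the scalar $\|a\|^2$. The two versions of SO and their average DSO differ by constants [5, Prop. II.1], so we treat them as one.

TABLE I: Regularizers and their critical sample sizes $N^*$.

| NAME | $\mathcal R(W)$ | $N^*$ | BOUNDS PROVED |
|---|---|---|---|
| Weight decay | $\lVert W\rVert_{\rm F}^2$ | $\nu rk$ | lower and upper |
| SO, DSO | $\lVert G-I\rVert_{\rm F}^2$, either $G$ | $\nu r^2\min(1,\sqrt{k/r})$ | lower and upper |
| SRIP | $\lVert G-I\rVert_2$, either $G$ | $\nu r^2$ | lower and upper |
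| $\mathrm{Orth}_{l^1}$, transposed | $\lVert W^\top W-I\rVert_1^2$ | $\nu r^2$ | lower (some orientation) and upper |
| MC, transposed | $\lVert W^\top W-I\rVert_\infty$ | $\nu r^2$ | lower (some orientation); upper if $k\le r$ |
| $\mathrm{Orth}_{l^1}$, untransposed | $\lVert WW^\top-I\rVert_1^2$ | $\min(\nu rk,\nu r^2,d^2\log d)$ | upper |
| MC, untransposed | $\lVert WW^\top-I\rVert_\infty$ | $\nu rk$ | upper |

### B. Generalization results in the literature

Daniely and Granot [6] showed that networks of width $d$ with bounded spectral norms shatter nearly $d^2$ points of norm at most $\sqrt d$. Vardi, Shamir and Srebro [7] separated spectral from Frobenius norm control. These are worst-case results about classes of functions. They do not decide whether the minimizers of (2) generalize on a given distribution.

Wei, Lee, Liu and Ma [8] proved a gap of $d$ against $d^2$ samples between weight decay and the neural tangent kernel. Their treatment of vanishing regularization underlies part of our upper bounds. The effect of spectral geometry on overfitting has also been studied for spectral gradient descent [9].

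Our lower bounds use the observation of Sagawa et al. [10] that memorizing a minority can be cheaper than learning the correct feature. Our memorizing network builds on two earlier ones. Daniely [11] fits nearly $d^2$ Gaussian points by one gradient step from an orthogonal matrix. Bubeck, Eldan, Lee and Mikulincer [12] use Hermite polynomials of high degree to fit larger samples approximately with small total weight. We need a margin at every point and control of the spectral norm, without logarithmic losses, for all polynomial sample sizes.

### C. Contributions

Theorem II.1 proves the bounds of Table I for small constant $\rho$, under the size and width conditions (3) below. The lower bounds hold for all $\lambda$ and all global minimizers at once. For this task, we obtain the following conclusions.

- SO and SRIP improve on weight decay when the signal has many more dimensions than the noise. They can need $O(d)$ samples where weight decay needs $d^{2-\gamma}$, for any fixed $\gamma\in(0,1/2]$.
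- In the opposite situation they are harmful. On linearly separable data, weight decay needs $O(d)$ samples, SO needs order $d^{3/2}$, and SRIP needs order $d^2$.
- On these same separable data, transposition raises the requirement of $\mathrm{Orth}_{l^1}$ and MC from $O(d)$ to order $d^2$, for the worst orientation.
- The untransposed $\mathrm{Orth}_{l^1}$ regularizer has the smallest entry of the table. It prunes the layer to essentially $d$ neurons, which gives a bound independent of the noise level. Proposition II.4 describes its minimizers for every shape.

## II. Comparison of the regularizers

**Theorem II.1.** *Fix an integer $K\ge3$ and $\varepsilon\in(0,1/2)$. There is $\rho_0>0$ such that, for each $\rho\in(0,\rho_0]$, there are $r_0$ and $C_0$ with the following property. Assume that*

$$r\ge r_0,\qquad \nu\ge1,\qquad 1\le k\le\nu r^2,\qquad \nu rd\le r^K,\qquad m\ge\nu d\log^3r. \tag{3}$$

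*(a) Consider weight decay, SO, DSO or SRIP with any orientation, or transposed $\mathrm{Orth}_{l^1}$ or MC with a suitable orientation. Let $r/\rho\le N\le N^*$. With probability at least $1-\varepsilon$, for all $\lambda>0$, every global minimizer of (2) satisfies $\mathrm{err}(f)\ge(1-\varepsilon)\rho$.*

*(b) Consider any row of Table I, with $k\le r$ in the case of transposed MC. Let $N\ge C_0N^*$. There is $\lambda>0$ such that, for every orientation, with probability at least $1-\varepsilon$, every global minimizer of (2) satisfies $\mathrm{err}(f)\le\varepsilon\rho$.*

The rest of this section proves the theorem. Constants $c,C>0$ depend only on $K$, while $C'$ may also depend on $\varepsilon$ and $\rho$. The notation $o(1)$ refers to $r\to\infty$.

We use standard concentration, symmetrization and contraction inequalities [13], and three further facts.

- *Matrix Chernoff* [14]. Let $X_l\in\mathbb R^n$ be independent, with $\|X_l\|^2\le R$. Then $\mathbb P(\|\sum_l X_lX_l^\top\|_2\ge t)\le ne^{-t/R}$ for $t\ge e^2\|\sum_l\mathbb EX_lX_l^\top\|_2$.
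- *Chevet–Gordon* [13]. If $\Psi$ is fixed and $H$ is standard Gaussian with $D$ columns, then $\mathbb E\|\Psi H\|_2\le\|\Psi\|_{\rm F}+\sqrt D\|\Psi\|_2$.
- *VC bounds* [13], [15]. Thresholded two-layer ReLU networks with $d$ inputs and $d$ neurons have VC dimension $O(d^2\log d)$. On a class of VC dimension $v$, the expected maximal deviation of empirical frequencies is $O(\sqrt{v/N})$.

### A. A margin bound

Write $\hat{\mathbb P}$ for empirical frequency. Since $\log(1+e^{-t})\ge e^{-t}/2$ for $t\ge0$, every $\theta>0$ satisfies

$$\hat{\mathbb P}\big(yf(x)\le\theta/2\big)\le2e^{\theta/2}\hat L(f). \tag{4}$$

We measure the size of a network by

$$\mathcal B(f)=\|a\|\big(\|WP_S\|_{\rm F}^2+\nu r\|WP_E\|_{\rm F}^2\big)^{1/2}.$$

The next result is the usual Rademacher margin bound, adapted to unbounded biases.

**Proposition II.2.** *Fix $B\ge1$. With probability at least $1-\varepsilon/2$, all $f$ and $\theta>0$ with $\mathcal B(f)\le B\theta$ satisfy*

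$$\mathbb P\big(yf(x)\le\theta/4\big)\le2e^{\theta/2}\hat L(f)+\frac{CB}\varepsilon\sqrt{\frac{1+r^{-1}\log N}N}. \tag{5}$$

*Proof.* Put $\tilde x=P_Sx+(\nu r)^{-1/2}P_Ex$ and $R=\max_i\|\tilde x_i\|$. Then $\mathbb ER\le2+\sqrt{2r^{-1}\log N}$. By homogeneity and Cauchy–Schwarz, on the sample we can write

$$f(x)/\theta=b_0'+\sum_j a_j'\,\sigma(w_j^\top\tilde x+b_j'),\qquad\|w_j\|\le1,\quad\sum_j|a_j'|\le B .$$

We may take $|b_j'|\le R$, because truncating a bias to this range changes a neuron on the sample only by a constant.

Let $\chi$ equal $1$ on $(-\infty,1/4]$, equal $0$ on $[1/2,\infty)$, and be affine in between. Truncating $b_0'$ to $|b_0'|\le2BR+1$ leaves every $\chi(y_if(x_i)/\theta)$ unchanged. Contraction, applied to $\chi$ and then to $\sigma$, bounds the empirical Rademacher complexity of these functions by $C(BR+1)/\sqrt N$. Symmetrization, Markov's inequality and (4) give (5). □

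### B. Memorization with a small spectral norm

**Proposition II.3.** *Let $r\le n\le N\le r^K$, and fix $\mathcal I\subset\{1,\dots,N\}$ with $1\le|\mathcal I|\le n$. Let $g_1,\dots,g_N$ be independent standard Gaussian vectors of $\mathbb R^r$. With probability $1-o(1)$, there is a network $F(g)=a_*^\top\sigma(Ag)$ with at most $C(r+n/r)\log^2r$ neurons such that $\|a_*\|=1$, $\|A\|_2\le1$, and*

$$F(g_i)\ge3M\quad(i\in\mathcal I),\qquad |F(g_i)|\le M\quad(i\notin\mathcal I),\qquad M=\frac{cr}{\sqrt n}.$$

*Proof.* Let $\xi$ be a standard Gaussian variable. We first choose a function $\psi$ with $|\psi|\le1$ such that $\psi(\xi)$ is orthogonal to all polynomials in $\xi$ of degree less than $3K$, and

$$\beta:=\mathbb E\,\psi(\xi)\operatorname{sign}\xi>0 .$$

To do so, project the sign function on these polynomials in the Gaussian $L^2$ space of $[-1,1]$. The residual is bounded and nonzero. Extend it by zero and rescale it. Put $\eta=(\beta/14)^2$.

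*Construction.* Let $D=\lfloor r/2\rfloor$, and let $z,h\in\mathbb R^D$ be two disjoint blocks of coordinates of $g$. Take $p=\lceil C_1(r+n/r)\log^2r\rceil$, with $C_1\ge1$ chosen below. Let $V\in\mathbb R^{p\times D}$ be an independent standard Gaussian matrix with rows $v_l$. Set

$$\xi_{li}=\frac{v_l^\top z_i}{\|z_i\|},\qquad\Psi=\big(\psi(\xi_{li})\big)_{l\le p,\ i\in\mathcal I},\qquad\Delta=\frac\eta{\sqrt{nD}}\,\Psi H,$$

where $H$ has rows $h_i$, $i\in\mathcal I$. The function

$$\mu(w,t)=\tfrac12\big(|w+t|-|w-t|\big)$$

is a combination of four ReLUs. It is odd in $t$, with slope $\operatorname{sign}w$ for $|t|<|w|$ and slope zero for $|t|>|w|$. Define

$$F_0(g)=\frac1p\sum_{l=1}^p\mu\big(D^{-1/2}v_l^\top z,\ (\Delta h)_l\big).$$

*Typical events.* With probability $1-o(1)$, all $\|z_i\|^2$ and $\|h_i\|^2$ lie in $[D/2,2D]$, and the cosines between distinct $z_i$ are at most $r^{-1/3}$ in absolute value. Condition on such $z_i$. The Hermite expansion of $\psi$ starts at degree $3K$ or later, so

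$$|\mathbb E\,\psi(\xi_{li})\psi(\xi_{lj})|\le r^{-K}\qquad(i\ne j).$$

The rows of $\Psi$ are therefore independent, with squared norm at most $n$ and second moment matrix of norm at most $2$. The matrix Chernoff and Hoeffding inequalities give, with probability $1-o(1)$,

$$\|\Psi\|_2^2\le C(p+n\log r), \tag{6}$$

$$\frac1p\sum_l\Big(\psi(\xi_{li})\operatorname{sign}\xi_{li}-\mathbf 1_{\{|\xi_{li}|\le\sqrt\eta\}}\Big)\ge\beta-2\sqrt\eta\qquad(i\in\mathcal I). \tag{7}$$

*Norms.* The matrix $H$ is independent of $\Psi$. By the Chevet–Gordon inequality and Gaussian concentration, with probability $1-o(1)$ we have $\|V\|_2\le3\sqrt p$ and

$$\|\Psi H\|_2\le\sqrt{np}+2\sqrt D\,\|\Psi\|_2\le C\sqrt{np}.$$

The last step uses (6), $D\le n$ and $D\log r\le p$. The $4p$ neurons of $F_0$ have weights $\pm(D^{-1/2}v_l,\pm\Delta_l)$, where $\Delta_l$ is row $l$ of $\Delta$. Their matrix has spectral norm

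$$2\max\big(D^{-1/2}\|V\|_2,\ \|\Delta\|_2\big)\le C\sqrt{p/D}.$$

The output weights are $\pm1/(2p)$ and have Euclidean norm $p^{-1/2}$. The product of the two norms is at most $C/\sqrt D$.

*Values.* Fix $i$, and condition on $V$, on all $z_j$ and on $h_i$, assumed typical. Let $\Psi_j$ be the column of $\Psi$ indexed by $j$. Then

$$\Delta h_i=\mathbf 1_{\{i\in\mathcal I\}}\,t\,\Psi_i+\zeta,\qquad t=\frac{\eta\|h_i\|^2}{\sqrt{nD}},\qquad\zeta=\frac{\eta\|h_i\|}{\sqrt{nD}}\sum_{j\in\mathcal I\setminus\{i\}}\omega_j\Psi_j ,$$

where the $\omega_j=h_j^\top h_i/\|h_i\|$ are independent standard Gaussians. Note that $\frac\eta2\sqrt{D/n}\le t\le2\eta$ and $\mathbb E\zeta_l^2\le2\eta^2$.

Put $\tau=\eta\beta\sqrt{D/n}/16$. As a function of $\omega$, the value $F_0(g_i)$ has squared Lipschitz constant at most $2\eta^2\|\Psi\|_2^2/(np)$. By (6), it deviates from its mean by more than $\tau$ with probability at most $2\exp(-c\min(r,C_1\log r))$. We choose $C_1$ so that this is at most $r^{-K-1}$ for large $r$.

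If $i\notin\mathcal I$, the mean is zero, because $\zeta$ is symmetric and $\mu$ is odd in its second argument. If $i\in\mathcal I$, put $w_l=D^{-1/2}v_l^\top z_i$. This number has the sign of $\xi_{li}$, and $|w_l|\ge|\xi_{li}|/\sqrt2$. The slopes of $\mu$ give

$$\mu\big(w_l,t\psi(\xi_{li})+\zeta_l\big)-\mu(w_l,\zeta_l)\ \ge\ t\,\psi(\xi_{li})\operatorname{sign}\xi_{li}-t\,\mathbf 1_{\{|\zeta_l|+2\eta>|w_l|\}} .$$

When $|\xi_{li}|>\sqrt\eta$, Markov's inequality bounds the probability of the last event by $5\sqrt\eta$. By (7), the mean of $F_0(g_i)$ is at least $t(\beta-7\sqrt\eta)=t\beta/2\ge4\tau$.

A union bound over $i$ gives $F_0(g_i)\ge3\tau$ on $\mathcal I$ and $|F_0(g_i)|\le\tau$ elsewhere. Dividing $F_0$ by $C/\sqrt D$ and rescaling its two layers gives $F$. □

### C. Lower bounds

*Proof of Theorem II.1(a).* Let $\mathcal I$ be the set of positive samples, and let $n=\lfloor2\rho N\rfloor$. Since $\rho N\ge r$, we have $1\le|\mathcal I|\le n$ with probability $1-o(1)$. Apply Proposition II.3 to the noise vectors, conditionally on the labels, and extend $A$ by zero on $S$. As $N\le\nu rd$, condition (3) shows that $A$ has at most $m-d$ rows. We also assume the event of Proposition II.2 for $B=C\sqrt{\rho N}$, with $C$ large enough. These events do not depend on $\lambda$.

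Let $f$ be a minimizer, with weights $W$ and $a$, and write $\Gamma=W^\top W$.

*Step 1: a competitor with the same penalty.* We find $\alpha\ge0$ and $T\succeq\alpha^2P_E$ such that

$$\|WP_E\|_{\rm F}^2\le\alpha^2r,\qquad\|WP_S\|_{\rm F}^2\le\alpha^2k\,\frac{\nu r^2}{N^*}, \tag{8}$$

and such that $\mathcal R(W')=\mathcal R(W)$ whenever $W'^\top W'=T$. In each case we use the identity $\|WP\|_{\rm F}^2=\operatorname{tr}P+\langle\Gamma-I,P\rangle$ for a projection $P$.

- *Weight decay.* Take $\alpha^2=\|W\|_{\rm F}^2/r$ and $T=\alpha^2P_E$.
- *SO and DSO.* Take $\alpha^2=1+\|\Gamma-I\|_{\rm F}/\sqrt r$ and $T=P_S+\alpha^2P_E$. Cauchy–Schwarz gives the first bound in (8). It also gives $\|WP_S\|_{\rm F}^2/k\le1+(\alpha^2-1)\sqrt{r/k}\le\alpha^2\max(1,\sqrt{r/k})$.
- *SRIP.* Take $\alpha^2=1+\mathcal R(W)\ge\|W\|_2^2$ and $T=\alpha^2I$. In the untransposed case $\mathcal R(W)\ge1$, so $\mathcal R(W')=\max(1,\alpha^2-1)=\mathcal R(W)$.
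- *Transposed $\mathrm{Orth}_{l^1}$.* By the Schur–Horn theorem, some orientation gives $P_S$ a constant diagonal. Then $\|P_S\|_\infty=k/d$ and $\|P_E\|_\infty=r/d$. Take $\alpha^2=1+\|\Gamma-I\|_1/d$ and $T=\alpha^2I$.
- *Transposed MC.* Use the canonical basis as orientation. Take $\alpha^2=1+\|\Gamma-I\|_\infty$ and $T=\alpha^2I$.

Form $W'\in\mathbb R^{m\times d}$ by stacking $\alpha A$, the matrix $(T-\alpha^2A^\top A)^{1/2}$, and zero rows. Give the first block the output weights $\|a\|a_*$, and the other rows output weight zero. Take zero hidden biases and output bias $-2\theta$, where $\theta=\|a\|\alpha\sqrt\nu M$. This network has the same penalty as $f$, and margin at least $\theta$ on every sample. Hence $\hat L(f)\le e^{-\theta}$.

If $\theta=0$, then $f$ is constant and $\mathrm{err}(f)\ge\rho$. We now assume $\theta>0$. The definition of $M$ gives

$$\|a\|^2\alpha^2\nu r^2\le C\rho N\theta^2. \tag{9}$$

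*Step 2: the minimizer is negative on pure noise.* Keeping $W$ and $a$, we can switch off all neurons on the sample through the hidden biases and take $b_0=\log\rho$. Therefore

$$\hat L(f)\le2\rho\log(1+1/\rho)+\rho\le3\sqrt\rho .$$

The geometric mean of our two bounds on $\hat L(f)$ gives $2e^{\theta/2}\hat L(f)\le4\rho^{1/4}$. Condition (3) implies $k\le N^*$, so (8) and (9) give $\mathcal B(f)\le C\sqrt{\rho N}\,\theta$. Applying (5) and conditioning on $y=-1$, we get

$$\mathbb P\big(f(\sqrt\nu g)\ge-\theta/4\big)\le8\rho^{1/4}+C\sqrt\rho/\varepsilon. \tag{10}$$

*Step 3: the signal does not change the sign.* Adding $s$ to the input changes $f$ by at most $\|a\|\|Ws\|$. By (1), (8) and (9),

$$\|a\|^2\,\mathbb E\|Ws\|^2\le\frac{2\|a\|^2\alpha^2\nu r^2}{N^*}\le C\rho\,\theta^2 .$$

This change thus exceeds $\theta/4$ with probability at most $C\rho$. Together with (10), this shows that $f(s+\sqrt\nu g)<0$ with probability at least $1-\varepsilon$, provided $\rho_0$ is small in terms of $K$ and $\varepsilon$. Hence $\mathrm{err}(f)\ge(1-\varepsilon)\rho$. □

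The competitors preserve the penalty of each layer separately. Part (a) therefore also holds when the two layers have different regularization weights.

### D. Pruning by the entrywise $l^1$ norm

The following result extends [5, Prop. II.3] to all shapes and to approximate minimizers.

**Proposition II.4.** *Let $W\in\mathbb R^{m\times d}$ with $m\ge d$, and let $\delta=\|WW^\top-I\|_1-(m-d)$. Then $\|W^\top W-I\|_*\le\delta$, and the squared norms of the $m-d$ shortest rows of $W$ sum to at most $2\delta$. In particular, $\|WW^\top-I\|_1$ is minimal exactly when $d$ rows are orthonormal and all others vanish.*

*Proof.* The nuclear norm is at most the entrywise $l^1$ norm, and

$$\|WW^\top-I\|_*=m-d+\|W^\top W-I\|_* .$$

This proves the first claim, and gives $\operatorname{tr}WW^\top\le d+\delta$. The diagonal of $WW^\top-I$ thus has $l^1$ norm at least $m-d-\delta$, which leaves at most $2\delta$ for the other entries. The diagonal part of $WW^\top$ is consequently within $2\delta$, in nuclear norm, of a matrix of rank at most $d$. By the Eckart–Young–Mirsky theorem, its $m-d$ smallest entries sum to at most $2\delta$. Finally, $\delta\ge0$ always, the two claims force the stated form when $\delta=0$, and matrices of that form have $\delta=0$. □

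### E. Upper bounds

*Proof of Theorem II.1(b).* Put $\theta_0=2\log(16/(\varepsilon\rho))$. Suppose that $N\ge C_0N_1$ for some $N_1\in[1,r^K]$, and that every minimizer admits a $\theta\ge\theta_0$ with

$$\hat L(f)\le2e^{-\theta},\qquad\mathcal B(f)\le C'\sqrt{N_1}\,\theta. \tag{11}$$

The first term in (5) is then at most $\varepsilon\rho/4$. So is the second, when $C_0$ and $r_0$ are large. It thus suffices to verify (11), except for the bound $d^2\log d$, which we treat separately.

Let $W_0$ have rows $u_1,\dots,u_k$, followed by zero rows. Let $a_0$ equal $k^{-1/2}$ on these $k$ neurons and zero elsewhere. By (1), the network with weights $W_0,a_0$ and output bias $-1/4$ has margin at least $1/4$ on every sample.

*The bound $\nu r^2$.* Consider any orthogonal regularizer other than untransposed MC. The matrix with rows $u_1,\dots,u_d$ followed by zeros minimizes it; for untransposed $\mathrm{Orth}_{l^1}$ this is Proposition II.4. With output weights $4\theta_0a_0$, this matrix achieves margin $\theta_0$. Put $\Lambda=\mathcal R(4\theta_0a_0^\top)$, which depends only on $\theta_0$ and the regularizer, and choose $\lambda=e^{-\theta_0}/\Lambda$. Every minimizer then satisfies

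$$\hat L(f)\le2e^{-\theta_0},\qquad\mathcal R(a^\top)\le2\Lambda,\qquad\mathcal R(W)-\min\mathcal R\le2\Lambda. \tag{12}$$

Thus $\|a\|\le C'$. For SO, DSO, SRIP and both versions of $\mathrm{Orth}_{l^1}$, we also get $\|W\|_2\le C'$, using Proposition II.4 in the untransposed $l^1$ case. Hence

$$\mathcal B(f)^2\le C'(k+\nu r^2)\le C'\nu r^2 .$$

For transposed MC we get $\|W\|_{\rm F}^2\le C'd$, which gives the same bound when $k\le r$. This proves (11) with $N_1=\nu r^2$.

*The bound $d^2\log d$.* Keep this $\lambda$ for untransposed $\mathrm{Orth}_{l^1}$. Since $\mathcal R(W)=(m-d+\delta)^2$, (12) gives $\delta\le\Lambda/(m-d)$. Obtain $f'$ from $f$ by setting the $m-d$ shortest rows of $W$ to zero. Then $f'$ is a network with $d$ neurons, and Proposition II.4 gives

$$|f(x)-f'(x)|\le C'\|x\|/\sqrt m .$$

By (3), this is at most $\theta_0/4$ on the ball $\|x\|\le3\sqrt{\nu r}$ when $r$ is large. The complement of this ball has probability $o(1)$. By Markov's inequality, its empirical frequency is also $o(1)$, with probability $1-o(1)$. Apply the VC bound to the sets $\{yf'(x)\le\theta_0/4\}$. With probability at least $1-\varepsilon$,

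$$\mathrm{err}(f)\le\hat{\mathbb P}\big(yf(x)\le\theta_0/2\big)+o(1)+\frac C\varepsilon\sqrt{\frac{d^2\log d}N}.$$

By (4) and (12), this is at most $\varepsilon\rho$ when $N\ge C_0d^2\log d$.

*The remaining bounds.* Put $\kappa=k$ for weight decay and for untransposed $\mathrm{Orth}_{l^1}$ and MC. Put $\kappa=\sqrt{rk}$ for SO and DSO with $k\le r$. We prove (11) with $N_1=\nu r\kappa$.

For MC, replace each nonzero neuron of $W_0$ by $J=\lfloor m/k\rfloor$ copies, dividing its input and output weights by $\sqrt J$. This preserves the function and $\|a_0\|=1$.

Let $\mathcal N(W)$ be the norm of $WW^\top$ used by the regularizer, or its trace for weight decay. For weight decay, $\mathrm{Orth}_{l^1}$, MC and SO, in this order, $\mathcal N(W_0)$ equals $k$, $k$, $1/J$ and $\sqrt k$. The ratio $\|W\|_{\rm F}^2/\mathcal N(W)$ is at most $1$, $1$, $m$ and $\sqrt d$, respectively. In all cases, $t=\|W\|_{\rm F}/(2\sqrt\kappa)$ satisfies

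$$\mathcal N(tW_0)\le\mathcal N(W)/2 .$$

By the triangle inequality, $\mathcal R(tW_0)\le\mathcal R(W)$ once $\|W\|_{\rm F}$ exceeds a bound depending only on $m$. For such a minimizer, comparison with the weights $tW_0$ and $\|a\|a_0$ gives $\hat L(f)\le e^{-\theta}$, where $\theta=\|a\|t/4$. Moreover,

$$\mathcal B(f)\le\sqrt{\nu r}\,\|a\|\|W\|_{\rm F}=8\sqrt{\nu r\kappa}\,\theta .$$

It remains to make $\|W\|_{\rm F}$ and $\theta$ large. With probability at least $1-\varepsilon/2$, the sample contains both classes and lies in a ball of deterministic radius. Take any sequence of such samples, orientations and minimizers, with $\lambda\to0$. Comparison with large multiples of the separating network shows that $\hat L(f)\to0$. The Lipschitz constant of $f$ must then diverge, so $\|a\|\|W\|_{\rm F}\to\infty$.

If $W$ stayed bounded along a subsequence, replacing $(W,b,a)$ by $(2W,2b,a/2)$ would eventually lower the penalty without changing $f$. Hence both $\|W\|_{\rm F}$ and $\theta$ tend to infinity. This proves (11) for all sufficiently small $\lambda$, uniformly over these samples and orientations. □

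## III. Interpretation of the sample complexities

The proof compares two uses of the same penalty: amplifying the signal, and memorizing the noise of the rare samples. A spectral penalty does not charge for the number of directions used, whereas weight decay charges for each of them. SRIP therefore favors whichever use involves more directions, and differs from weight decay by the factor $r/k$. SO matches SRIP at a constant $\lambda$. When $k<r$, a small $\lambda$ recovers the square root of the loss.

Three choices of parameters show the size of these effects.

**Corollary III.1.** *Let $\rho$ be a sufficiently small constant, let $d\to\infty$, and let $m\ge\nu d\log^3r$. In the sense of Theorem II.1, and for the worst orientation, the sample complexities are as follows. The bound on $\rho$ may depend on the fixed exponent $\gamma$.*

1. *Let $k=1$ and $\nu=1$. Weight decay and the untransposed entrywise regularizers need $O(d)$ samples. SO and DSO need $\Theta(d^{3/2})$. SRIP and the transposed entrywise regularizers need $\Theta(d^2)$.*
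2. *Let $r=\lceil d^\gamma\rceil$ and $\nu=d^{1-2\gamma}$, with $0<\gamma\le1/2$. Weight decay needs $\Theta(d^{2-\gamma})$ samples. SO, DSO, SRIP and both versions of $\mathrm{Orth}_{l^1}$ need $O(d)$.*
3. *Let $k=r$ and $\nu=d^\gamma$, with $\gamma>0$. Weight decay, SO, DSO, SRIP and the transposed entrywise regularizers all need $\Theta(d^{2+\gamma})$ samples. Untransposed $\mathrm{Orth}_{l^1}$ needs $O(d^2\log d)$.*

*Proof.* Each choice satisfies (3) for a suitable $K$. Substitute the parameters in Table I. □

The third case isolates the statistical value of the sparsification observed in [5]. A matrix with orthonormal columns can spread over all $m$ neurons and use them to memorize. The untransposed $l^1$ penalty also leads to orthonormal columns, but concentrates them on $d$ neurons.

## IV. Conclusion

For wide two-layer ReLU networks on a rare-class detection task, we determined when the Frobenius and spectral orthogonal regularizers need fewer samples than weight decay, and by what factor. On this task, applying the $l^1$ regularizer to the larger Gram matrix attains both the weight decay rate and the spectral rate, and can improve on both by a power of $d$.

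The results concern global minimizers with their trained output bias. The lower bounds use the rarity of one class, and the small values of $\lambda$ in the last upper bounds are not quantified. Balanced classes, gradient dynamics, and matching lower bounds for the two untransposed entrywise regularizers remain open.
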